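\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf The Speed Limit of Power Sharing\\ in Coherent Linearized Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed averaging PI (DAPI) control is known to keep the synchronization norm of a linearized power network bounded as the network grows, while leading the generators to share the load equally. We ask how quickly this sharing can be reached. For independent standard Gaussian load steps, we study the time needed to bring the mean absolute sharing error below $\eps$, in the worst case over the network size. DAPI needs time of order $\eps^{-8}$ on uniform rings and $\eps^{-4}$ on uniform two-dimensional tori. We show that no spatially invariant, linear time-invariant controller of bounded order and range improves on these orders while keeping the norm bounded, even if it measures the loads and is retuned for every size. A nonlinear DAPI controller, however, is polynomially faster. Under arbitrary control inputs, a regular target time $T_*(\eps)$ is compatible with a bounded norm on rings if and only if $\int_0^1 \eps^{-7}T_*(\eps)^{-1}\dd\eps<\infty$. The nonlinear controller meets every such target up to a constant factor. It does so with nearest-neighbor communication on rings, and with one additional broadcast scalar on all connected networks with bounded degrees and parameters. On two-dimensional tori it achieves $\eps^{-2}\log^4(1/\eps)$, which is optimal up to logarithms.
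\end{abstract}

\section{Introduction}
After a change in load, the frequency control of an AC power system has two tasks. The generators should stay close to a common frequency, which should return to its nominal value. The new load should also be divided among them in prescribed shares. Distributed averaging proportional integral (DAPI) control achieves both in steady state, by combining local integrators with a consensus filter~\cite{SDB,ADSJ}.

Andreasson, Tegling, Sandberg and Johansson~\cite{source} showed that DAPI also has a transient advantage. They measured the expected deviation from a synchronous frequency after random load steps by a \emph{synchronization norm}. Under droop control and centralized averaging PI (CAPI) control, this norm diverges with the size of sparse networks. Under DAPI, with identical generators and a communication layer proportional to the electrical one, it stays bounded on every graph.

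This result belongs to the study of network coherence~\cite{BJMP}. Similar bounds hold under white noise disturbances~\cite{TS17}, and~\cite{TMSB} determines the coherence scalings of linear lattice controllers with one state per node. Later work treats measurement noise~\cite{FTS,TS19}, heterogeneous machine ratings~\cite{PM} and the trade-offs of leaky integrators~\cite{leaky}. Regarding speed, DAPI is known to converge exponentially on a given network~\cite{WDM}, and Bode-type constraints on the recovery of a given system are derived in~\cite{Peng}. To our knowledge, it has not been determined how fast power can be shared if the synchronization norm is to stay bounded in the network size. Without a requirement on speed, the norm can be made arbitrarily small by tuning~\cite{source}. The answer therefore tells how much room for improvement DAPI leaves.

In this paper we address this question for the linearized model and the load distribution of~\cite{source}. We call a family of closed loops \emph{coherent} if its synchronization norm is bounded. Its \emph{sharing time} is the time after which the mean absolute sharing error stays below $\eps$ in every member of the family. Table~\ref{tab} summarizes our three main results.

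First, we prove a lower bound that holds for every control input. On rings it puts the sharing time of a coherent family slightly above $\eps^{-6}$. Second, we show that linear time-invariant controllers that are spatially invariant and have bounded order and range cannot approach this limit. On uniform rings and two-dimensional tori, DAPI already has the best order in this class. Third, we show that a nonlinear averaging term closes the gap. Among regular target times it matches the lower bound exactly on rings. With one broadcast scalar, it meets the same targets on all networks with bounded degrees and parameters. On two-dimensional tori, the nonlinear controller is coherent and within logarithmic factors of the $\eps^{-2}$ sharing time of droop control.

\begin{table}[t]
\centering
\caption{Sharing time on uniform lattices, worst case over the size. Here $\Lambda=\log(\mathrm e/\eps)$ and $\eta>0$ is arbitrary. All rows but the first concern coherent families.}
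\label{tab}
\begin{tabular}{lcc}
\hline
Control & Ring & 2D torus\\
\hline
Droop, CAPI & $O(\eps^{-4})$ & $O(\eps^{-2})$\\
DAPI & $\Theta(\eps^{-8})$ & $\Theta(\eps^{-4})$\\
Any linear local law & $\Omega(\eps^{-8})$ & $\Omega(\eps^{-4})$\\
Any input & not $O(\eps^{-6}\Lambda)$ & not $O(\eps^{-2}\Lambda)$\\
Nonlinear DAPI & $O(\eps^{-6}\Lambda^{1+\eta})$ & $O(\eps^{-2}\Lambda^{4})$\\
\hline
\end{tabular}
\end{table}

Sublinear averaging is not new in itself. Signed powers of the disagreement are the basis of finite-time consensus~\cite{WX}, and finite-time protocols are used in secondary control, see e.g.~\cite{ZLWC}. Our contribution is their size-independent analysis and their optimality. In particular, we find that a power $\alpha\in(0,1]$ preserves coherence on all networks with bounded degrees and parameters exactly when $\alpha>1/3$. The linear lower bound builds on the $\mathcal H_2$ norm density of~\cite{TMSB}, whose singularities were found in~\cite{TS19} to have order $0$, $2$ or $4$ for the controllers studied there. The nonlinear analysis adapts the classical comparison estimate for convex gradient flows~\cite{Brezis}. It also uses an interpolation between a gradient norm and a negative norm, of the kind applied to coarsening in~\cite{KO}.

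Section~\ref{sec:setup} describes the model, the controllers and the metrics. The lower bounds are proved in Section~\ref{sec:lower}, and the nonlinear controller is analyzed in Section~\ref{sec:upper}. Section~\ref{sec:disc} discusses what remains open.

\section{Problem setup}
\label{sec:setup}
\subsection{Definitions}
Let $1_n$ be the vector of ones and $\Pi=I-\frac1n1_n1_n^T$. The Euclidean norm is $|\cdot|$ and the $\ell^1$ norm is $\|\cdot\|_1$. For a scalar random variable $X$, we write $\av{X}=\frac1n\mathbb E X$ for its expectation per bus. For a random vector $x\in\mathbb R^n$, the Cauchy--Schwarz inequality gives
\begin{equation}
\av{\|x\|_1}\le\av{|x|^2}^{1/2}.
\label{eq:l1l2}
\end{equation}
Tolerances $\eps$ lie in $(0,1]$, and $\Lambda=\log(\mathrm e/\eps)$.

\subsection{Power system}
The network is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ generators and line weights $k_{ij}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $L^+$. As in~\cite{source}, the phase angles $\delta$ and frequency deviations $\omega$ follow the linearized swing equations
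\begin{equation}
\dot\delta=\omega,\qquad M\dot\omega=-L\delta-D\omega+P+u.
\label{eq:swing}
\end{equation}
Here $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$ hold the inertia and damping coefficients, and $u$ is the secondary control input. The load step $P\sim\mathcal N(0,I)$ is constant in time. All states, including those of the controllers, start at zero. Integral controllers have parameters $Q=\operatorname{diag}(q_i)$.

\begin{assumption}[Bounded degrees and parameters]
\label{ass:bdd}
For a constant $\kappa\ge4$, all $m_i$, $d_i$, $q_i$ and all line weights $k_{ij}$ lie in $[1/\kappa,\kappa]$, and $\sum_jk_{ij}\le\kappa$ for every $i$.
\end{assumption}

By the \emph{uniform lattices} of dimension $\nu\in\{1,2\}$ we mean the tori $\mathbb Z_N^\nu$, $N\ge3$, with $n=N^\nu$, unit nearest-neighbor weights, and fixed $m_i=m$, $d_i=d$, $q_i=q$. For $\nu=1$ these are rings. We take $\kappa$ large enough that they satisfy Assumption~\ref{ass:bdd}. Their nonzero eigenvalues are $\lambda(\theta)=\sum_{j=1}^\nu(2-2\cos\theta_j)$, where $\theta$ ranges over
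\[
\Theta_N=\big(\tfrac{2\pi}{N}\mathbb Z^\nu\cap(-\pi,\pi]^\nu\big)\setminus\{0\}.
\]
Note that $\frac4{\pi^2}|\theta|^2\le\lambda(\theta)\le|\theta|^2$.

\subsection{Linear local controllers}
On the uniform lattices, a family of \emph{linear local controllers} has the form
\begin{equation}
\begin{aligned}
\dot\xi&=A_1\xi+A_2\delta+A_3\omega+A_4P,\\
u&=C_1\xi+C_2\delta+C_3\omega+C_4P.
\end{aligned}
\tag{LIN}\label{eq:lin}
\end{equation}
There are $r$ controller states per bus, and each $A_j$, $C_j$ is a time-invariant convolution on $\mathbb Z_N^\nu$ of range at most $R$. The integers $r$ and $R$ do not depend on $N$. The coefficients may depend on $N$ in any way, and need be neither bounded nor symmetric. Each operator may also contain a term that feeds the same linear function of network-wide averages to all buses. Droop, CAPI and nearest-neighbor DAPI control all belong to this class.

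\subsection{Nonlinear DAPI controller}
Call $\varphi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is continuous and concave, $\varphi(0)=0$, and $\varphi(1)\in[1/\kappa,\kappa]$. Then $\varphi$ is nondecreasing, and $\varphi(s)/s$ is positive and nonincreasing. We consider
\begin{equation}
\begin{aligned}
u_i&=-z_i,\\
q_i\dot z_i&=\omega_i-\sum_{j}\frac{\varphi(\rho_{ij})}{\rho_{ij}}\,k_{ij}(z_i-z_j),
\end{aligned}
\tag{NDAPI}\label{eq:ndapi}
\end{equation}
where the sum is over the neighbors of $i$, and a term with $\rho_{ij}=0$ is zero. There are two versions.
\begin{itemize}
\item In the \emph{local} version, $\rho_{ij}=|z_i-z_j|$.
\item In the \emph{broadcast} version, every $\rho_{ij}$ equals the root mean square disagreement $(z^TLz/\sum_{\mathcal E}k_{ij})^{1/2}$. This scalar is computed centrally and sent to all buses.
\end{itemize}
Both are time-invariant and have one state per bus. For $\varphi(s)=\gamma s$, both reduce to the DAPI controller of~\cite{source} with communication gain $\gamma$.

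\subsection{Performance metrics}
The squared synchronization norm of~\cite{source} is
\[
J=\|\mathcal S\|_{\mathrm{sync}}^2=\int_0^\infty\av{|\Pi\omega(t)|^2}\dd t .
\]
The additional electrical power delivered by generator $i$ is $(L\delta-P)_i=u_i-d_i\omega_i-m_i\dot\omega_i$. Power is shared equally when these quantities agree, that is, when
\[
e=\Pi(L\delta-P)=L\delta-\Pi P
\]
vanishes. The \emph{sharing error} and the \emph{sharing time} are
\begin{align*}
\Delta(t)&=\av{\|e(t)\|_1},\\
T(\eps)&=\inf\{t\ge0:\Delta(t')\le\eps\text{ for all }t'\ge t\}.
\end{align*}
For a family of closed loops, $\bar J$ and $\bar T(\eps)$ denote the suprema of $J$ and $T(\eps)$ over the family. The family is \emph{coherent} if $\bar J<\infty$.

As a reference, consider droop or CAPI control on the uniform lattices. Each mode of $e$ starts at rest and obeys $m\ddot x+d\dot x+\lambda x=0$, so it is $O(\mathrm e^{-c\lambda t})$ uniformly in $\lambda\in(0,8]$. Summing over the modes gives $\Delta(t)^2=O(t^{-\nu/2})$, and thus $\bar T(\eps)=O(\eps^{-4/\nu})$. These families are not coherent~\cite{source}.

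\section{Limits on the sharing time}
\label{sec:lower}
This section gives two lower bounds, first for arbitrary inputs and then for linear local controllers.

\subsection{Arbitrary control inputs}
Here $u$ may be any measurable function of $t$ and $P$ that is locally integrable in $t$. This includes centralized, nonlinear and time-varying control with full knowledge of the load.

\begin{theorem}[Universal speed limit]
\label{th:univ}
On any connected network, let $\chi(\tau)=\av{\|\mathrm e^{-\tau L}\Pi P\|_1}$. For every input,
\begin{equation}
J\ge\int_0^\infty\frac{\tau\,\chi(\tau)^2}{T(\chi(\tau)/2)}\dd\tau .
\label{eq:gen}
\end{equation}
In particular, there are absolute constants $c,c_0\in(0,1)$ such that every family of inputs on the uniform lattices of dimension $\nu\in\{1,2\}$ satisfies
\begin{equation}
\boxed{\ \bar J\ge c\int_0^{c_0}\frac{\eps^{1-8/\nu}}{\bar T(\eps)}\dd\eps .\ }
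\label{eq:lat}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $J<\infty$. Put
\[
G(\tau)=\int_0^\infty\av{|L\mathrm e^{-\tau L}\omega(t)|^2}\dd t .
\]
Since $\int_0^\infty\tau\lambda^2\mathrm e^{-2\tau\lambda}\dd\tau=1/4$ for every $\lambda>0$, we have $\int_0^\infty\tau G(\tau)\dd\tau=J/4$.

Fix $\tau$ and take any $t>T(\chi(\tau)/2)$, if there is one. The matrix $\mathrm e^{-\tau L}$ is doubly stochastic, so it does not increase the $\ell^1$ norm. Moreover,
\[
\mathrm e^{-\tau L}\Pi P=\int_0^tL\mathrm e^{-\tau L}\omega(t')\dd t'-\mathrm e^{-\tau L}e(t).
\]
By~\eqref{eq:l1l2} and the Cauchy--Schwarz inequality in time, $\chi(\tau)\le\sqrt{tG(\tau)}+\chi(\tau)/2$. Hence $4G(\tau)\ge\chi(\tau)^2/T(\chi(\tau)/2)$, which also holds when $T$ is infinite. Integration against $\tau\dd\tau$ gives~\eqref{eq:gen}.

On $\mathbb Z_N^\nu$, the entries of $\mathrm e^{-\tau L}\Pi P$ are centered Gaussians with a common variance. Therefore, as $N\to\infty$,
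\begin{align*}
\chi(\tau)^2&=\frac{2}{\pi n}\sum_{\theta\in\Theta_N}\mathrm e^{-2\tau\lambda(\theta)}\\
&\to\frac{2}{\pi(2\pi)^\nu}\int_{[-\pi,\pi]^\nu}\mathrm e^{-2\tau\lambda(\theta)}\dd\theta .
\end{align*}
For $\tau\ge1$, restricting the integral to $|\theta|\le\tau^{-1/2}$ shows that the limit exceeds $4c_0^2\tau^{-\nu/2}$ for an absolute $c_0\in(0,1)$. As $\bar T$ is nonincreasing, Fatou's lemma and~\eqref{eq:gen} give
\[
\bar J\ge\int_1^\infty\frac{4c_0^2\,\tau^{1-\nu/2}}{\bar T(c_0\tau^{-\nu/4})}\dd\tau .
\]
The substitution $\eps=c_0\tau^{-\nu/4}$ yields~\eqref{eq:lat}.
\end{proof}

On a ring, the bound has a simple interpretation. A stretch of $\ell$ buses has an average load of order $\eps=\ell^{-1/2}$. To export it, the angles must move by about $\ell^{3/2}$, and doing so in time $T$ costs $\ell^3/T=\eps^{-6}/T$ per bus. The costs of different length scales add up.

\subsection{Linear local controllers}
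For the class~\eqref{eq:lin}, a stronger bound holds for an algebraic reason. The cost of a Fourier mode is a ratio of trigonometric polynomials. If such a ratio is nonnegative and integrable in dimension one or two, it cannot blow up at the origin in a generic direction.

\begin{theorem}[Linear speed limit]
\label{th:lin}
For every coherent family of controllers~\eqref{eq:lin} on the uniform lattices of dimension $\nu\in\{1,2\}$, there is $c>0$ such that, for all sufficiently small $\eps$,
\[
\boxed{\ \bar T(\eps)\ge c\,\eps^{-8/\nu}.\ }
\]
\end{theorem}

\begin{proof}
Apply the unitary Fourier transform on $\mathbb Z_N^\nu$. Network-wide averages affect only $\theta=0$. For $\theta\in\Theta_N$, the state $X=(\hat\delta,\hat\omega,\hat\xi)$ obeys $\dot X=A(\theta)X+B(\theta)\hat P$. The entries of $A$ and $B$ are trigonometric polynomials that depend on $N$ but have bounded degree. With $v$ the first coordinate vector,
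\[
\hat\omega(\theta,t)=f(\theta,t)\hat P(\theta),\qquad f=v^T\mathrm e^{At}B .
\]
Put $p_N(\theta)=\int_0^\infty|f(\theta,t)|^2\dd t$. Then
\begin{equation}
\frac1n\sum_{\theta\in\Theta_N}p_N(\theta)=J\le\bar J .
\label{eq:dens}
\end{equation}

\emph{Step 1: rationality.} We claim that $b_Np_N=a_N$ on $\Theta_N$, for real trigonometric polynomials $a_N$ and $b_N\not\equiv0$ whose degrees are bounded independently of $N$.

Let $\mathcal A=A\otimes I+I\otimes\bar A$, where the bar denotes complex conjugation. Then $|f|^2=(v\otimes v)^T\mathrm e^{\mathcal At}(B\otimes\bar B)$. By Cramer's rule, the Laplace transform $\tilde p(\sigma,\theta)$ of $|f|^2$ satisfies
\[
\tilde b(\sigma,\theta)\,\tilde p(\sigma,\theta)=\tilde a(\sigma,\theta),\qquad \tilde b=\det(\sigma I-\mathcal A),
\]
for large $\operatorname{Re}\sigma$. Here $\tilde a$ and $\tilde b$ are polynomials in $\sigma$, whose coefficients $\tilde a_j(\theta)$ and $\tilde b_j(\theta)$ are trigonometric polynomials of bounded degree. For $\theta\in\Theta_N$, the function $|f|^2$ is integrable by~\eqref{eq:dens}, so the identity extends analytically to $\operatorname{Re}\sigma>0$.

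Let $j$ be the least index with $\tilde b_j\not\equiv0$. It exists because $\tilde b$ is monic. For $\theta\in\Theta_N$,
\[
\sigma^{-j}\tilde a(\sigma,\theta)\to\tilde b_j(\theta)p_N(\theta)\quad\text{as }\sigma\downarrow0 .
\]
This limit is finite, so it equals $\tilde a_j(\theta)$. Since $p_N$ is real, taking either real or imaginary parts proves the claim.

\emph{Step 2: a limiting density.} Normalize so that $\|a_N\|_\infty+\|b_N\|_\infty=1$. The degrees are bounded, so along a subsequence, to which we now restrict, $a_N\to a$ and $b_N\to b$ uniformly. The limits are trigonometric polynomials, not both zero. By~\eqref{eq:dens}, $\frac1n\sum_{\Theta_N}|a_N|\le\bar J\|b_N\|_\infty$. Thus the mean of $|a|$ is at most $\bar J\|b\|_\infty$, and so $b\not\equiv0$.

Let $p=a/b$ on $\{b\ne0\}$. On any compact subset of this set, $p_N-p\to0$ uniformly over the points of $\Theta_N$. Hence $p\ge0$. Taking Riemann sums over finite unions of closed cubes in $\{b\ne0\}\cap(-\pi,\pi)^\nu$, and exhausting this set, we obtain $\int p\dd\theta\le(2\pi)^\nu\bar J$.

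\emph{Step 3: $p$ is bounded on a sector.} Suppose first that $a\not\equiv0$. Let $a_*$ and $b_*$ be the lowest nonzero homogeneous terms in the Taylor series of $a$ and $b$ at the origin, and let $\mu=\deg a_*-\deg b_*$. Choose a set $\Omega$ of unit vectors on which $a_*b_*\ne0$, namely a point if $\nu=1$ and a closed arc of positive length if $\nu=2$. For small $x\ne0$ of either sign, and uniformly in $w\in\Omega$, we have $b(xw)\ne0$ and
\[
p(xw)=x^\mu\Big(\frac{a_*(w)}{b_*(w)}+O(|x|)\Big).
\]
Since $p\ge0$, the integer $\mu$ is even. Since $p$ is integrable, $\mu>-\nu\ge-2$. Therefore $\mu\ge0$. It follows that $b\ne0$ and $p\le\bar p<\infty$ on a sector $\{xw:0<x\le x_0,\ w\in\Omega\}$ with $0<x_0<\pi$. If $a\equiv0$, the same conclusion holds on choosing $\Omega$ with $b_*\ne0$.

\emph{Step 4: these modes are slow.} Fix $x\in(0,x_0]$, and consider the part of the sector where $x/2\le|\theta|\le x$. For large $N$, it contains at least $c_1x^\nu n$ points of $\Theta_N$, with $c_1>0$ independent of $x$, and $p_N\le\bar p+1$ at all of them. Now
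\[
\hat e(\theta,t)=\Big(\lambda(\theta)\int_0^tf(\theta,t')\dd t'-1\Big)\hat P(\theta).
\]
At time $t_x=1/(4(\bar p+1)x^4)$ and at these points,
\[
\lambda(\theta)\Big|\int_0^{t_x}f\dd t'\Big|\le x^2\sqrt{t_x(\bar p+1)}=\tfrac12 .
\]
Thus $\av{|e(t_x)|^2}\ge c_1x^\nu/4$. The entries of $e(t_x)$ are centered Gaussians with a common variance, so $\Delta(t_x)\ge c_2x^{\nu/2}$ with $c_2>0$ independent of $x$. Choosing $x=(2\eps/c_2)^{2/\nu}$ gives $\bar T(\eps)\ge t_x=c\,\eps^{-8/\nu}$.
\end{proof}

Proposition~\ref{prop:dapi} below shows that DAPI attains this bound. More states, a longer range, phase measurements and load feedforward therefore do not improve its order.

\section{Reaching the limit with nonlinear averaging}
\label{sec:upper}
We now turn to~\eqref{eq:ndapi}. The generators need not be identical. We use the following condition, with $\nu\in\{1,2\}$.

\begin{assumption}[Density of slow modes]
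\label{ass:spec}
For all $\lambda>0$,
\[
\Gamma(\lambda):=\tfrac1n\#\{i\ge2:\lambda_i\le\lambda\}\le K\lambda^{\nu/2}.
\]
\end{assumption}

For $\nu=1$ this follows from Assumption~\ref{ass:bdd}, by a standard comparison with a path. A depth-first walk around a spanning tree has $2n-1$ positions and uses each tree edge twice. Reading $x\in\mathbb R^n$ along the walk gives a vector $\tilde x$ on a path, with $|\tilde x|\ge|x|$ and $\tilde x^TL_{\mathrm{path}}\tilde x\le2\kappa\,x^TLx$. By the Courant--Fischer theorem,
\[
\lambda_i\ge\frac{2}{\kappa}\sin^2\frac{\pi(i-1)}{2(2n-1)}\ge\frac{(i-1)^2}{2\kappa n^2},
\]
so $K=\sqrt{2\kappa}$ works. On a two-dimensional torus satisfying Assumption~\ref{ass:bdd}, the condition also holds with $\nu=2$ and $K=O(\kappa)$. Indeed, $L$ dominates $1/\kappa$ times the unit-weight Laplacian, and $\Theta_N$ has $O(x^2n)$ points with $|\theta|\le x$.

In this section, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $\kappa$ and $K$. Define
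\[
I_1(\varphi)=\int_0^1\frac{\varphi(s)}{s^{4/3}}\dd s,\quad
I_2(\varphi)=\int_0^1\frac{\varphi(s)}{s}\sqrt{\log\frac{\mathrm e}{s}}\dd s .
\]

\begin{theorem}[Performance of nonlinear DAPI]
\label{th:up}
Let Assumptions~\ref{ass:bdd} and~\ref{ass:spec} hold, and let $\varphi$ be admissible. Both versions of~\eqref{eq:ndapi} satisfy
\begin{equation}
\boxed{\ J\le\int_0^\infty\av{|\omega|^2}\dd t\lesssim1+I_\nu(\varphi).\ }
\label{eq:cost}
\end{equation}
Suppose further that the broadcast version is used, or that $\mathcal G$ is a ring or a two-dimensional torus. Then, whether or not $I_\nu(\varphi)$ is finite,
\begin{equation}
\boxed{\ T(\eps)\lesssim
\begin{cases}
\eps^{-5}/\varphi(\eps^3),&\nu=1,\\
\eps^{-2}\Lambda^2/\varphi(\eps^2/\Lambda),&\nu=2.
\end{cases}\ }
\label{eq:time}
\end{equation}
\end{theorem}

The closed loop cannot be diagonalized, so we work with energy functions. We first derive estimates for a fixed load.

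\subsection{Energy estimates}
To treat both versions at once, partition $\mathcal E$ into groups $g$. These are single edges in the local version, and all of $\mathcal E$ in the broadcast version. Let $k_g=\sum_{(i,j)\in g}k_{ij}$ and $\psi(x)=\int_0^x\varphi$, and put
\begin{align*}
\rho_g(z)&=\Big(\frac1{k_g}\sum_{(i,j)\in g}k_{ij}(z_i-z_j)^2\Big)^{1/2},\\
\Phi(z)&=\sum_gk_g\psi(\rho_g(z)).
\end{align*}
The function $\Phi$ is convex and continuously differentiable, and the controller reads $Q\dot z=\omega-\nabla\Phi(z)$. We have $\sum_gk_g\le\kappa n$ and $\sum_gk_g\rho_g(v)^2=v^TLv$. By the Cauchy--Schwarz inequality,
\begin{equation}
v^T\nabla\Phi(z)\le\sqrt{v^TLv\;Y(z)},
\label{eq:flux}
\end{equation}
where $Y(z)=\sum_gk_g\varphi(\rho_g(z))^2$.

For all $x\ge0$ and $s>0$,
\begin{align}
\psi(x)&\le s\varphi(s)\,(1+x^2/s^2),\label{eq:p1}\\
x&\le s+2\psi(x)/\varphi(s),\label{eq:p2}\\
\varphi(x)^2&\le\varphi(s)^2+2\psi(x)\varphi(s)/s.\label{eq:p3}
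\end{align}
The first inequality follows by integrating $\varphi(x)\le\varphi(s)(1+x/s)$. The other two are trivial for $x\le s$. For $x>s$, they follow from $x\varphi(x)\le2\psi(x)$ and $\varphi(s)\le\varphi(x)\le x\varphi(s)/s$.

With $\beta=4\kappa^2$, define
\begin{align*}
V(\delta,\omega,z)&=\tfrac12(\delta^TL\delta+\omega^TM\omega+z^TQz),\\
U&=V(\omega,\dot\omega,\dot z),\\
F&=\Phi(z)+\tfrac12\omega^TD\omega+\omega^TM\dot\omega+\beta U .
\end{align*}

\begin{lemma}[Energy estimates]
\label{lem:en}
Let Assumption~\ref{ass:bdd} hold. For each $P\in\mathbb R^n$, the closed loop has a unique solution on $[0,\infty)$. It satisfies $F(0)\lesssim|P|^2$ and
\begin{gather}
\Phi(z)+|\omega|^2+|\dot\omega|^2\lesssim F,\label{eq:Flow}\\
F(t')+2\int_{t}^{t'}U\le F(t)\qquad(t\le t').\label{eq:Fdec}
\end{gather}
Moreover, let $y\in\mathbb R^n$ satisfy $1_n^Ty=1_n^TP$, and put $\delta^y=L^+(P-y)$ and $W=V(\delta-\delta^y,\omega,z-y)$. Then
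\begin{equation}
W(t)+\int_0^t|\omega|^2+tF(t)\lesssim W(0)+t\Phi(y)+|P|^2 .
\label{eq:comp}
\end{equation}
\end{lemma}

\begin{proof}
The vector field is continuous and grows at most linearly, so global $C^1$ solutions exist. By~\eqref{eq:swing}, $\omega$ is then $C^2$. Let $(\tilde\delta,\tilde\omega,\tilde z)$ be the difference of two solutions with the same $P$. Since $\nabla\Phi$ is monotone,
\[
\tfrac{\mathrm d}{\mathrm dt}V(\tilde\delta,\tilde\omega,\tilde z)\le-\tilde\omega^TD\tilde\omega .
\]
This gives uniqueness of $\omega$ and $z$, and hence of $\delta$. Now apply the integrated inequality to a solution and its time shift by $\eta$. Dividing by $\eta^2$ and letting $\eta\downarrow0$ gives
\begin{equation}
U(t')+\int_t^{t'}\dot\omega^TD\dot\omega\le U(t).
\label{eq:U}
\end{equation}
From $\nabla\Phi(z)=\omega-Q\dot z$ and $M\ddot\omega=-L\omega-D\dot\omega-\dot z$, we get
\begin{align*}
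\tfrac{\mathrm d}{\mathrm dt}(F-\beta U)&=-\dot z^TQ\dot z-\omega^TL\omega+\dot\omega^TM\dot\omega\\
&=-2U+2\dot\omega^TM\dot\omega .
\end{align*}
Since $\beta D\succeq4M$, integrating and adding $\beta$ times~\eqref{eq:U} proves~\eqref{eq:Fdec}. Next,
\begin{align*}
|\omega^TM\dot\omega|&\le\tfrac14\omega^TD\omega+\dot\omega^TMD^{-1}M\dot\omega\\
&\le\tfrac14\omega^TD\omega+\tfrac\beta2U .
\end{align*}
Thus $F$ is bounded above and below by constant multiples of $\Phi(z)+|\omega|^2+U$, which proves~\eqref{eq:Flow}. Initially $\dot z=0$ and $M\dot\omega=P$, so $F(0)=\frac\beta2P^TM^{-1}P$.

Finally, $L\delta^y=P-y$ and the convexity of $\Phi$ give
\begin{align*}
\dot W&=-\omega^TD\omega-(z-y)^T\nabla\Phi(z)\\
&\le-\omega^TD\omega-\Phi(z)+\Phi(y).
\end{align*}
Hence $W(t)+\int_0^t(\omega^TD\omega+\Phi(z))\le W(0)+t\Phi(y)$. By~\eqref{eq:Fdec}, $F$ is nonincreasing and $\int_0^\infty U\le F(0)/2$. Therefore
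\[
tF(t)\le\int_0^tF\lesssim\int_0^t(\Phi(z)+|\omega|^2)+F(0),
\]
and~\eqref{eq:comp} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}
We apply the lemma with $y$ equal to the load smoothed over a length scale $\ell\ge1$. Put $h_\ell=\ell$ if $\nu=1$ and $h_\ell=1+\log\ell$ if $\nu=2$. Let
\[
s_\ell=\ell^{-1-\nu/2},\qquad t_\ell=\frac{h_\ell}{s_\ell\,\varphi(s_\ell)} .
\]
The time $t_\ell$ increases continuously to infinity with $\ell$. Since $h_{2\ell}\le2h_\ell$, $s_{2\ell}\ge s_\ell/4$ and $\varphi(s/4)\ge\varphi(s)/4$, we have $t_{2\ell}\le32t_\ell$.

\emph{Step 1: the state at time $t_\ell$.} Let $y$ be the orthogonal projection of $P$ onto the eigenvectors of $L$ with eigenvalue at most $\ell^{-2}$, including $1_n$. Then $\av{|y|^2}\le1$, and by Assumption~\ref{ass:spec},
\begin{equation}
\av{|\Pi y|^2}\lesssim\ell^{-\nu},\qquad\av{y^TLy}\lesssim s_\ell^2 .
\label{eq:y}
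\end{equation}
Using also $\Gamma\le1$,
\[
\av{(\delta^y)^TL\delta^y}=\frac1n\sum_{\lambda_i>\ell^{-2}}\frac1{\lambda_i}\le\int_{\ell^{-2}}^\infty\frac{\Gamma(\lambda)}{\lambda^2}\dd\lambda\lesssim h_\ell .
\]
Thus $\av{W(0)}\lesssim h_\ell$. By~\eqref{eq:p1} and~\eqref{eq:y}, $\av{\Phi(y)}\lesssim s_\ell\varphi(s_\ell)$. Taking expectations in~\eqref{eq:comp} at $t=t_\ell$, and using that $F$ is nonincreasing, we find
\begin{gather}
\av{W(t_\ell)}+\int_0^{t_\ell}\av{|\omega|^2}\lesssim h_\ell,\label{eq:Wl}\\
\av{F(t)}\lesssim s_\ell\varphi(s_\ell)\qquad(t\ge t_\ell).\label{eq:Fl}
\end{gather}

\emph{Step 2: the synchronization norm.} Take the inner product of $\omega=Q\dot z+\nabla\Phi(z)$ with $\omega$. By~\eqref{eq:flux},
\[
|\omega|^2\le|Q\dot z|^2+2\sqrt{\omega^TL\omega\;Y(z)}\lesssim U+\sqrt{UY(z)} .
\]
The first term contributes $\int_0^\infty\av U\lesssim1$. For the second, \eqref{eq:Fdec} and~\eqref{eq:Fl} give $\int_{t_\ell}^\infty\av U\lesssim s_\ell\varphi(s_\ell)$. Also, \eqref{eq:p3}, \eqref{eq:Flow} and~\eqref{eq:Fl} give $\av{Y(z)}\lesssim\varphi(s_\ell)^2$ for $t\ge t_\ell$. By the Cauchy--Schwarz inequality,
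\begin{align*}
\int_{t_\ell}^{t_{2\ell}}\av{\sqrt{UY(z)}}&\lesssim\sqrt{s_\ell\varphi(s_\ell)\,t_{2\ell}}\;\varphi(s_\ell)\\
&\lesssim\sqrt{h_\ell}\,\varphi(s_\ell).
\end{align*}
We sum over $\ell=1,2,4,\dots$, comparing each term after the first with an integral over $[\ell/2,\ell]$. The interval $[0,t_1]$ is covered by~\eqref{eq:Wl} with $\ell=1$. This yields
\[
\int_0^\infty\av{|\omega|^2}\lesssim1+\int_1^\infty\sqrt{h_\ell}\,\varphi(s_\ell)\frac{\mathrm d\ell}{\ell} .
\]
The substitution $s=s_\ell$ bounds the last integral by $I_\nu(\varphi)$, which proves~\eqref{eq:cost}.

\emph{Step 3: a smoothing matrix.} Under the additional hypothesis of the theorem, there is a matrix $H$ with $H1_n=1_n$ and spectral norm at most one such that, for all $v$,
\begin{align}
|HLv|^2&\lesssim\ell^{-2}\,v^TLv,\label{eq:H1}\\
\|(I-H)v\|_1&\lesssim\ell\sum_gk_g\rho_g(v).\label{eq:H2}
\end{align}

For the broadcast version, let $H$ be the projection of Step~1. Then~\eqref{eq:H1} is immediate. Also,
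\[
\|(I-H)v\|_1\le\ell\sqrt{n\,v^TLv}=\ell\sqrt{nk_{\mathcal E}}\,\rho_{\mathcal E}(v),
\]
and $n\le2\kappa k_{\mathcal E}$ because $\mathcal G$ is connected. This gives~\eqref{eq:H2}.

For the local version on a ring or torus, let $S_j$ be the unit shift in direction $j$. Put $b=\lceil\ell\rceil$ and $H=\prod_j\frac1b\sum_{a=0}^{b-1}S_j^a$. We can write
\[
L=\sum_j(S_j^{-1}-I)K_j(S_j-I),
\]
where $K_j$ is the diagonal matrix of the weights in direction $j$. By telescoping, $H(S_j^{-1}-I)$ has norm at most $2/b$, which gives~\eqref{eq:H1}. The triangle inequality gives $\|(I-H)v\|_1\le(b-1)\sum_j\|(S_j-I)v\|_1$, and hence~\eqref{eq:H2}.

\emph{Step 4: the sharing error.} We have both
\[
e=L(\delta-\delta^y)-\Pi y\quad\text{and}\quad e=-\Pi(z+D\omega+M\dot\omega).
\]
Apply $H$ to the first expression and $I-H$ to the second. Since $(I-H)\Pi=I-H$,
\begin{align*}
e={}&HL(\delta-\delta^y)-H\Pi y\\
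&-(I-H)z-(I-H)(D\omega+M\dot\omega).
\end{align*}
We estimate $\av{\|\cdot\|_1}$ of each term at time $t_\ell$, using~\eqref{eq:l1l2} for all but the third.
\begin{itemize}
\item The first is $\lesssim\sqrt{h_\ell}/\ell$, by~\eqref{eq:H1} and~\eqref{eq:Wl}.
\item The second is $\lesssim\ell^{-\nu/2}$, by~\eqref{eq:y}.
\item By~\eqref{eq:p2}, \eqref{eq:Flow} and~\eqref{eq:Fl}, $\av{\sum_gk_g\rho_g(z)}\lesssim s_\ell$. By~\eqref{eq:H2}, the third is thus $\lesssim\ell s_\ell=\ell^{-\nu/2}$.
\item The fourth is $\lesssim\av F^{1/2}\lesssim s_\ell^{1/2}\le\ell^{-\nu/2}$.
\end{itemize}
As $\ell^{-\nu/2}\le\sqrt{h_\ell}/\ell$, we conclude that $\Delta(t_\ell)\le C\sqrt{h_\ell}/\ell$ for some $C\ge1$. The right side decreases in $\ell$, and every $t\ge t_\ell$ equals $t_{\ell'}$ for some $\ell'\ge\ell$. Hence $T(\eps)\le t_\ell$ whenever $C\sqrt{h_\ell}/\ell\le\eps$.

For $\nu=1$, take $\ell=(C/\eps)^2$. For $\nu=2$, take $\ell=C'\sqrt\Lambda/\eps$. Then $h_\ell\le(2+\log C')\Lambda$, so the condition holds if $C'$ is large. In both cases~\eqref{eq:time} follows, since $\varphi(cs)\ge c\varphi(s)$ for $c\in(0,1]$. \hfill$\square$

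\subsection{Special case: linear averaging}
For $\varphi(s)=\gamma s$ and identical generators, the logarithms in~\eqref{eq:time} can be removed.

\begin{proposition}[Sharing time of DAPI]
\label{prop:dapi}
On the uniform lattices of dimension $\nu\in\{1,2\}$, DAPI with fixed $\gamma,q>0$ has $\bar T(\eps)=\Theta(\eps^{-8/\nu})$ as $\eps\to0$.
\end{proposition}

\begin{proof}
Enlarge $\kappa$ so that $\varphi(s)=\gamma s$ is admissible. The family is coherent, so Theorem~\ref{th:lin} gives the lower bound.

For the upper bound, let $P$ be a unit eigenvector of $L$ with eigenvalue $\lambda\in(0,8]$. All states stay parallel to $P$. Apply Lemma~\ref{lem:en} with $y=0$. Then $W(0)=1/(2\lambda)$, so $W(t)+tF(t)\lesssim1/\lambda$. On the one hand, $|e|^2\le2\lambda W\lesssim1$. On the other hand, $\Phi(z)=\gamma\lambda|z|^2/2$ and~\eqref{eq:Flow} give
\[
|e|^2=|z+d\omega+m\dot\omega|^2\lesssim F/\lambda\lesssim1/(\lambda^2t).
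\]
A load parallel to $1_n$ gives $e=0$. For the Gaussian load, linearity therefore yields
\begin{align*}
\Delta(t)^2&\lesssim\frac1n\sum_{i\ge2}\min\Big\{1,\frac1{\lambda_i^2t}\Big\}\\
&=\frac2t\int_{t^{-1/2}}^\infty\frac{\Gamma(\lambda)}{\lambda^3}\dd\lambda\lesssim t^{-\nu/4}.\qedhere
\end{align*}
\end{proof}

\subsection{Consequences for large networks}
Theorems~\ref{th:univ} and~\ref{th:up} lead to the same integral when $\nu=1$. Call a target time $T_*:(0,1]\to(0,\infty)$ \emph{regular} if $\eps^5T_*(\eps)$ is nonincreasing and $\eps^8T_*(\eps)$ is nondecreasing. We say that a family \emph{meets} $T_*$ if it is coherent and $\bar T\le CT_*$ on $(0,1]$ for some constant $C$.

\begin{corollary}[Exact speed limit]
\label{cor:exact}
For a regular $T_*$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\displaystyle\int_0^1\frac{\mathrm d\eps}{\eps^7\,T_*(\eps)}<\infty$.
\item[(ii)] Some family of inputs meets $T_*$ on the uniform rings.
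\item[(iii)] For some admissible $\varphi$, the local version of~\eqref{eq:ndapi} meets $T_*$ on all rings satisfying Assumption~\ref{ass:bdd}.
\item[(iv)] For some admissible $\varphi$, the broadcast version meets $T_*$ on all networks satisfying Assumption~\ref{ass:bdd}.
\end{enumerate}
\end{corollary}

\begin{proof}
Each of (iii) and (iv) implies (ii), and (ii) implies (i) by~\eqref{eq:lat}. Assume (i), and normalize $T_*(1)=1$. Put $\varphi_0(s)=s^{-5/3}/T_*(s^{1/3})$ for $s\le1$, and $\varphi_0(s)=1$ for $s>1$. By regularity, $\varphi_0$ is nondecreasing and $\varphi_0(s)/s$ is nonincreasing. The integral in (i) equals $I_1(\varphi_0)/3$, so $\varphi_0(0+)=0$. The function
\[
\varphi(s)=\inf_{a>0}\varphi_0(a)(1+s/a)
\]
is concave and satisfies $\varphi_0\le\varphi\le2\varphi_0$. It is therefore admissible, with $I_1(\varphi)<\infty$ and $\eps^{-5}/\varphi(\eps^3)\le T_*(\eps)$. Theorem~\ref{th:up} gives (iii) and (iv).
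\end{proof}

For example, $\eps^{-6}\Lambda^a$ is regular for $0\le a\le2$, and it can be met exactly when $a>1$. The same two theorems also decide which averaging rules preserve coherence.

\begin{corollary}[Critical exponent]
For admissible $\varphi$, either version of~\eqref{eq:ndapi} is coherent on the class of all networks satisfying Assumption~\ref{ass:bdd} if and only if $I_1(\varphi)<\infty$. For $\varphi(s)=s^\alpha$ with $0<\alpha\le1$, this means $\alpha>1/3$.
\end{corollary}

\begin{proof}
Sufficiency is~\eqref{eq:cost}. Conversely, on the uniform rings, \eqref{eq:time} and~\eqref{eq:lat} give
\[
\bar J\gtrsim\int_0^{c_0}\frac{\varphi(\eps^3)}{\eps^2}\dd\eps=\frac13\int_0^{c_0^3}\frac{\varphi(s)}{s^{4/3}}\dd s .\qedhere
\]
\end{proof}

\begin{corollary}[Two-dimensional tori]
On two-dimensional tori satisfying Assumption~\ref{ass:bdd}, the local version of~\eqref{eq:ndapi} with a suitable $\varphi$ is coherent and has $\bar T(\eps)=O(\eps^{-2}\Lambda^4)$. No coherent family of inputs on the uniform two-dimensional tori has $\bar T(\eps)=O(\eps^{-2}\Lambda)$.
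\end{corollary}

\begin{proof}
Take $\varphi(s)=9(3-\log s)^{-2}$ for $0<s\le1$, and $\varphi(s)=1$ for $s>1$. With $x=3-\log s\ge3$, we have $\varphi''(s)=18(3-x)/(s^2x^4)\le0$ on $(0,1)$, so $\varphi$ is admissible. Moreover, $I_2(\varphi)<\infty$ and $\varphi(\eps^2/\Lambda)\ge\Lambda^{-2}$. Theorem~\ref{th:up} gives the first claim. The second follows from~\eqref{eq:lat}, because $\int_0^{c_0}\mathrm d\eps/(\eps\Lambda)=\infty$.
\end{proof}

\section{Discussion}
\label{sec:disc}
The bounded synchronization norm found in~\cite{source} comes with slower power sharing. On uniform rings and two-dimensional tori, linear local controllers cannot reduce the order of this delay. Nonlinear averaging can, and on rings it removes exactly the part that the swing equations do not force. The reason is that the effective communication gain $\varphi(\rho)/\rho$ rises as the disagreement decays. The many short-range imbalances are removed first, at low gain. The few long-range ones are then removed at a high gain, which adds little to the cost per bus.

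Several questions remain. In two dimensions, our bounds differ by logarithmic factors. For the fully local controller we bound the norm on every network satisfying Assumption~\ref{ass:bdd}, but the sharing time only on rings and tori, or more generally wherever a matrix $H$ as in Step~3 exists. Theorem~\ref{th:lin} does not cover linear controllers that vary in space or time, and its constant depends on the family, so it does not exclude tuning to one prescribed tolerance.

Finally, the results concern linearized flows, loads of unit variance and exact measurements. The faster averaging rules have infinite slope at the origin. If only one tolerance $\eps$ matters, $\varphi$ can be made linear on $[0,\eps^3]$ without weakening the bounds of Theorem~\ref{th:up} for $\nu=1$ at that tolerance. How the resulting high gain interacts with delays, and with the measurement noise studied in~\cite{FTS,TS19}, is left open.

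\end{document}
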